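# Aggressive Random-Access Algorithms: Stability Limits under Arbitrary Activation Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much throughput a wireless network loses when its nodes are reluctant to release the medium. Arrivals are Poisson and transmission times are exponential. A node with $x$ packets releases the medium after a transmission with probability $\psi(x)$, and cannot be pre-empted. Activations are chosen by an arbitrary non-anticipating rule, which may be centralized, instantaneous and informed of the arrival rates.

When $x\psi(x)\to0$, we identify the stabilizable region of every interference graph, up to its boundary, in terms of periodic timetables. Outside this region the backlog grows as $t^{1-o(1)}$ almost surely under every activation rule. The region is smaller than the capacity region already for a six-node network and for the $12\times12$ input-queued switch. The fraction of the capacity region that can be guaranteed on all $N$-node graphs is $\Theta(1/\log N)$ whenever $x\psi(x)$ is bounded, and equals one when $x\psi(x)\to\infty$.

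## I. Introduction

A random-access algorithm makes two kinds of decisions: when a node takes the medium, and when it gives the medium back. If these decisions are suitably adapted to the traffic, carrier-sensing algorithms achieve the same capacity region as centralized scheduling [10], [13], [21], [22], [23]. The queue-based algorithms in these references let the holding times grow very slowly with the backlog, which can cause large delays [1]. This has motivated more aggressive de-activation rules. The extreme case is the random-capture scheme [7], in which a node keeps the medium until its queue is empty.

Ghaderi, Borst & Whiting [9] showed that aggressiveness can destroy maximum stability. For release probabilities $\psi(x)=o(x^{-\gamma})$ with $\gamma>1$, they proved that queues follow *sawtooth* trajectories on the fluid scale. They deduced that a six-node *broken-diamond network* with constant activation rates is unstable at certain loads below one. Polynomial activity functions were studied further in [2], [3]. All these results concern a prescribed activation mechanism. In the broken-diamond network the damage is done by one schedule that is selected too often, and a better activation rule avoids it (Remark 1). This leaves the basic design question open: is aggressive de-activation compatible with maximum stability, provided activation is done well?

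We show that in general it is not, and we quantify the loss. Our instability results apply to every activation rule, including all choices of queue-based back-off rates and any amount of message passing. Our stability results use centralized rules.

- For $x\psi(x)\to0$, we characterize the stabilizable region of an arbitrary graph, up to its boundary (Theorem 1).
- In the same regime, no activation rule is maximally stable on a certain six-node graph, or on an input-queued switch with at least 12 inputs and outputs (Theorem 2).
- The worst-case efficiency on $N$ nodes is $\Theta(1/\log N)$ when $x\psi(x)$ is bounded, and one when $x\psi(x)\to\infty$ (Theorem 3).

There are two main difficulties. First, queues that are empty on the fluid scale can share the medium in fractional proportions, which a backlogged queue cannot. We remove this fractional service by induction over subgraphs, without having to identify the law of the fluid limit. Second, a rule may run different parts of the network at many different time scales at once. We control all scales together with a covering inequality for intervals. It builds on Kleitman's use of correlation inequalities for unions of intersecting families [14]. The sawtooth property and the device of duplicating nodes come from [9], and the passage from fluid growth to transience is in the spirit of Meyn [19].

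Several other lines of work are related. Clearing policies stabilize a single machine [20], but can destabilize networks with routing [15]. The networks here are single-hop. Exhaustive-service algorithms for switches were considered in [16]. Our rule for $x\psi(x)\to\infty$ adapts frame-based MaxWeight scheduling [4]. Timetables with one window per node and period are weighted circular colorings [5]. Timetables with synchronized windows of equal length appear in perpetual scheduling [8], [18], and Mendoza-Cadena *et al.* [18] obtain a tight logarithmic bound for them on general set systems. The order of our lower bound on the efficiency also follows from their result. Our upper bound has to cover asynchronous windows of arbitrary lengths, on graphs.

Section II describes the model, and Section III states the results. Section IV uses fluid limits to prove Theorem 1. Section V treats the two specific networks, and Section VI the worst-case efficiency. Section VII contains concluding remarks. The probabilistic estimates are proved in the appendices.

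## II. Model description

*Network and traffic*

The interference graph $G=(V,E)$ has $N$ nodes, and the active nodes must form an independent set at all times. The capacity region $\mathcal C$ is the convex hull of the incidence vectors of the independent sets. Node $i$ has Poisson arrivals of rate $\lambda_i\in(0,1)$. Transmission times are exponential with unit mean, and all these variables are independent. We write $X_i(t)$ for the number of packets at node $i$, including one in transmission. Throughout, $\|\cdot\|$ is the maximum norm, and vector inequalities hold in every component.

*De-activation*

Every transmission carries an independent *coin*, uniform on $[0,1]$. Suppose a node completes a transmission with $x$ packets present, counting the departing one. It releases the medium if the coin is at most $\psi(x)$, and otherwise starts its next transmission. We assume $\psi(1)=1$. A node cannot become inactive in any other way. Exhaustive service, as in random capture, is the case $\psi(x)=0$ for $x\ge2$.

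*Activation*

An *activation rule* may at any time activate nonempty nodes, provided the active set stays independent. In particular, it may re-activate a node at the instant of release. The only requirement is non-anticipation. The process must be adapted to a filtration such that, at every finite stopping time, the future arrivals and the remaining durations and coins of all uncompleted transmissions are independent of the past and have their original laws.

The mechanisms of [9] are activation rules in this sense. A network restarted at a stopping time, or observed on an induced subgraph, is again governed by an activation rule.

*Stability*

We call $\lambda$ *stabilizable* if, under some rule, $\{X(t)\}_{t\ge0}$ is tight from every initial state. The rules we construct in fact regenerate in the empty state, with finite mean cycle length. We call $\lambda$ *universally unstable* if, under every rule and from every initial state,
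$$
\lim_{t\to\infty}\frac{\log\|X(t)\|}{\log t}=1\qquad\text{almost surely}.
$$
Universal instability on an induced subgraph implies universal instability on $G$.

The *efficiency* of $G$ is the supremum of all $\rho<1$ such that every positive vector in $\rho\,\mathcal C$ is stabilizable. Let $\eta_N(\psi)$ be the smallest efficiency of a graph with at most $N$ nodes.

## III. Main results and qualitative discussion

### A. Statement of the results

**Definition 1.** A *timetable* assigns to every node a nonempty, locally finite collection of disjoint bounded intervals $[a,b)\subset\mathbb R$, called its *windows*. The collections have a common period, and windows of neighboring nodes are disjoint. The timetable *supports* $\lambda$ if every window $[a,b)$ of every node $i$ satisfies
$$
b-a\ \ge\ \lambda_i\,(b-b'),\tag{1}
$$
where $b'$ is the end of the preceding window of node $i$. We denote by $\mathcal P=\mathcal P(G)$ the closure of the set of supported nonnegative vectors.

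Thus each single window must be long enough to clear the queue. Summing (1) over a period gives $\mathcal P\subseteq\mathcal C$.

**Theorem 1.** *Let $G$ be any graph, and suppose $x\psi(x)\to0$. Every $\lambda$ in the interior of $\mathcal P$ is stabilizable. Every $\lambda\notin\mathcal P$ is universally unstable.*

The *sun network* consists of a triangle of inner nodes $1,2,3$ and three outer nodes $1',2',3'$. Node $i'$ is adjacent to the two inner nodes other than $i$. The *$n\times n$ switch* has one node for each input-output pair, and two pairs interfere when they share a port.

**Theorem 2.** *Suppose $x\psi(x)\to0$. For the sun network, and for the $n\times n$ switch with $n\ge12$, the interior of $\mathcal C$ contains universally unstable vectors.*

**Theorem 3.**

1. *If $x\psi(x)\to\infty$, then $\eta_N(\psi)=1$ for all $N$.*
2. *For every $\psi$ and $N\ge3$, we have $\eta_N(\psi)\ge1/(4\ln N+1)$.*
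3. *If $x\psi(x)\to0$, then $\eta_N(\psi)\le72/\ln N$ for all sufficiently large $N$.*
4. *If $x\psi(x)$ is bounded, then $\eta_N(\psi)\le4000/\ln N$ for all $N\ge N_0(\psi)$.*

**Remark 1.** If $G$ has a transitive orientation, a classical construction [11, Ch. 9] gives $\mathcal P=\mathcal C$. For positive $\lambda\in\mathcal C$, let $c_i$ be the largest $\lambda$-weight of a directed path ending at $i$. Directed paths are cliques, so $c_i\le1$. The windows $[c_i-\lambda_i,c_i)$, repeated with period one, then support $\lambda$. The broken-diamond network has a transitive orientation, so its instability can be cured by changing the activation rule.

Every graph on at most five nodes, other than the 5-cycle, has such an orientation. On odd cycles every vector in $\mathcal C$ is supported with one window per node and period [5]. Hence six nodes is the minimum possible in Theorem 2.

### B. The source of the loss

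A long activity period leaves large queues at all neighbors. Each neighbor then needs a long *uninterrupted* period of its own. Arranging uninterrupted periods is a coloring problem, whereas $\mathcal C$ reflects only fractional colorings: the largest $r$ with $r\mathbf 1\in\mathcal C$ is the reciprocal of the fractional chromatic number. The next proposition makes this precise for a class of graphs that includes every network in which one node interferes with all others.

**Proposition 1.** *Suppose $V$ splits into two nonempty sides, with all edges between the sides present. Let $\chi$ be the chromatic number of $G$. Then*
$$
\frac1\chi\ \le\ \max\{r: r\mathbf 1\in\mathcal P\}\ \le\ \frac{2\ln\chi}{\chi}.
$$

*Proof.* Serving the color classes in turn gives the lower bound.

For the upper bound, take a timetable supporting $r\mathbf 1$ with $r\ge1/\chi$. Let $\chi_1,\chi_2$ be the chromatic numbers of the two sides, so that $\chi=\chi_1+\chi_2$. Let $\ell_1,\ell_2$ be the lengths of their longest windows, and shift time so that $[0,\ell_1)$ is a window on side 1.

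The first subsequent window $[a,b)$ of a node on side 2 satisfies $\ell_1\le a\le(1-r)b$, by (1). Hence $(a,b]$ contains $\ell_1(1-r)^{-n}$ for some integer $n\ge1$. These integers properly color side 2, so some node has $n\ge\chi_2$. Its window shows that $\ell_2\ge r(1-r)^{-\chi_2}\ell_1$.

Multiplying by the symmetric inequality gives $r^2\le(1-r)^\chi\le e^{-r\chi}$. Therefore $e^{r\chi}\le\chi^2$. ∎

## IV. Fluid limits and the stability region

### A. Deterministic plans

We first consider a deterministic system with arrival rates $\lambda$. A *state* is a pair $(q,A)$, where $q\ge0$ and $A$ is an independent set of nonempty nodes, called *committed*. A *step* $(S,\ell)$ consists of an independent set $S\supseteq A$ and a duration $\ell>0$. It leads to the state
$$
q_i'=\big(q_i+(\lambda_i-\mathbf 1_{\{i\in S\}})\,\ell\big)^+,\qquad A'=\{i\in S:q_i'>0\}.
$$
A *plan* is a finite sequence of steps. Thus a plan can stop serving a node only when that node is empty.

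Write $(q,A)\preceq(\bar q,\bar A)$ if $q\le\bar q$ and $A\subseteq\bar A$. A plan that is admissible from the larger state is admissible from the smaller one, and preserves the order. Plans can also be rescaled. The step $(A,\|q\|/(1-\|\lambda\|))$ removes all commitments and increases $\|q\|$ by at most a constant factor. We call it a *flush*.

We call $\lambda$ *drainable* if some plan leads from $(\mathbf 1,\emptyset)$ to a state $\preceq(\frac12\mathbf 1,\emptyset)$.

**Lemma 1.**

*(a) If a timetable supports some $\hat\lambda>\lambda$, then $\lambda$ is drainable.*

*(b) If a nonempty plan leads from a state $z$ to a state $\preceq z$, then a timetable supports $\lambda$.*

*(c) If $\lambda$ is drainable, there is a constant $C$ such that the following plans exist from every state with $\|q\|\le y$, where $y>0$:*

- *for every $\delta>0$, a plan of duration at most $Cy$ that ends in a state $\preceq(\delta\mathbf 1,\emptyset)$;*
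- *for every $\ell>0$, a plan of duration exactly $\ell$ along which $\|q\|\le Cy$.*

*Proof.* (a) Choose $\lambda<\tilde\lambda<\hat\lambda$. Intersect all windows with $[0,\infty)$, and put $b'=0$ for the first window of each node. Condition (1) still holds for $\hat\lambda$.

Now apply the time change $t\mapsto K(1-e^{-\epsilon t})$. Since $b-b'$ is at most one period, the new windows satisfy (1) for $\tilde\lambda$ when $\epsilon$ is small. For large $K$, the first window of each node then satisfies $b-a\ge\tilde\lambda_ib\ge1+\lambda_ib$. Starting from $(\mathbf 1,\emptyset)$, every window therefore ends with an empty queue. The windows of each node accumulate at $K$, so $q(t)\to0$ as $t\uparrow K$. Stop shortly before $K$ and flush.

(b) By monotonicity the plan can be repeated forever, with bounded queues. Hence every node is served. Each maximal service interval ends with an empty queue, which gives (1). A node that is served at all times is given consecutive windows of one period each.

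(c) For the first plan, flush, and then apply the halving plan at geometrically decreasing scales. For the second, alternate the first plan (with $\delta=y$) with idle steps of length $y$, and truncate at time $\ell$. ∎

**Proposition 2.** *For every $\psi$, a drainable vector is stabilizable.*

The rule executes the halving plan at the scale of the current backlog. The proof is in Appendix B.

### B. Sawtooth paths

**Definition 2.** A *sawtooth path* with rates $\lambda$ is a function
$$
Q(t)=Q(0)+\lambda t-I(t)\ge0,\qquad t\ge0,
$$
with the following two properties.

- (F1) $(I(t)-I(s))/(t-s)\in\mathcal C$ for all $s<t$.
- (F2) If $s<u<t$, $Q_i>0$ on $[s,t]$, and $I_i(u)>I_i(s)$, then $I_i(t)-I_i(u)=t-u$.

Let $t^*\le\infty$ be the first time at which $Q=0$. The path is *tame* if $Q(0)\ne0$ and $Q$ is bounded on $[0,t^*)$.

Sawtooth paths are 1-Lipschitz. Time shifts and locally uniform limits of sawtooth paths are again sawtooth paths. If $Q_i(t)>0$, then (F2) shows that $I_i$ has constant slope 0 or 1 immediately after $t$. Let $A(t)$ be the set of nonempty nodes for which this slope is 1. The set $A(t)$ is independent, and a node can leave it only by emptying.

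**Proposition 3.** *Suppose $x\psi(x)\to0$, and that no sawtooth path with rates $\lambda^*$ is tame. Then every $\lambda$ in a neighborhood of $\lambda^*$ is universally unstable.*

The proof is in Appendix A.

### C. From sawtooth paths to timetables

A tame path may switch infinitely often in finite time, and may serve empty nodes at fractional rates. The next proposition converts it into a timetable.

**Proposition 4.** *Let $0<\lambda'<\lambda$. Suppose that $\lambda'$ is drainable on every proper induced subgraph of $G$, and that there is a tame sawtooth path on $G$ with rates $\lambda$. Then a timetable on $G$ supports $\lambda'$.*

*Proof.* All plans in this proof use the rates $\lambda'$. Choose $\epsilon>0$ with
$$
\epsilon\sup_{t<t^*}\|Q(t)\|\le\min_i(\lambda_i-\lambda_i'),
$$
and put $\tilde Q(t)=e^{-\epsilon t}Q(t)$. Then $\tilde Q(t)\to0$ as $t\uparrow t^*$, whether or not $t^*$ is finite.

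Say that a state $(q,A)$ is *$\delta$-below $t$* if
$$
q\le\tilde Q(t)+\delta\mathbf 1\qquad\text{and}\qquad q_i\le\delta\ \text{ for all }i\in A\setminus A(t).
$$
Let $z_\alpha=(Q(0)+\alpha\mathbf 1,\emptyset)$. Call $t\in[0,t^*)$ *attainable* if, for every $\delta>0$, there exist $\alpha>0$ and a plan from $z_\alpha$ to a state that is $\delta$-below $t$. Clearly $0$ is attainable.

*Step 1: limits from the left.* Let $s<t<t^*$. If $i\in A(s)\setminus A(t)$, then $Q_i$ vanishes somewhere in $[s,t]$, so $Q_i(s)\le t-s$. Hence a state that is $\delta$-below $s$ is $(\delta+O(t-s))$-below $t$. An increasing limit $t<t^*$ of attainable times is therefore attainable.

*Step 2: extension to the right.* Let $t$ be attainable. Choose $u\in(t,t^*)$ such that every node with $Q_i(t)>0$ stays nonempty on $[t,u]$, with $I_i$ of constant slope. Then $A(t)\subseteq A(u)$.

Let $F$ be the set of nodes that are empty at time $t$ and have no neighbor in $A(t)$. Since $Q(t)\ne0$, we have $F\ne V$. For $i\notin F$, the slope of $I_i$ on $[t,u]$ is $\mathbf 1_{\{i\in A(t)\}}$. With $\ell=\int_t^ue^{-\epsilon s}\,ds$, the choice of $\epsilon$ gives
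$$
\tilde Q_i(u)\ \ge\ \tilde Q_i(t)+\big(\lambda_i'-\mathbf 1_{\{i\in A(t)\}}\big)\ell,\qquad i\notin F.\tag{2}
$$

Start from a state $(q,A)$ that is $\delta$-below $t$. Serving $A$ for a time $\delta/(1-\|\lambda'\|)$ empties all nodes in $A\setminus A(t)$. The committed set is then contained in $A(t)$, and $q\le\tilde Q(t)+O(\delta)\mathbf 1$.

Next, serve $A(t)$ for a time $\ell$, while running the second plan of Lemma 1(c) on $F$. This is admissible because there are no edges between $F$ and $A(t)$. At the end, the queues in $F$ are $O(\delta)$. By (2), the other queues are at most $\tilde Q_i(u)+O(\delta)$. The committed set lies in $A(u)\cup F$. The state is thus $O(\delta)$-below $u$, and $u$ is attainable.

*Step 3: closing the cycle.* By Steps 1 and 2, the attainable times have supremum $t^*$. Hence, for every $y>0$, there are $\alpha>0$ and a plan from $z_\alpha$ to a state with $\|q\|\le y$. Flush this state.

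Fix a node $v$ with $Q_v(0)>0$. Leave $v$ idle, and apply the first plan of Lemma 1(c) to $G-v$, with $\delta=\alpha$. This takes time $O(y)$, *however small $\alpha$ is*. At the end there are no commitments, $q_v=O(y)$, and all other queues are at most $\alpha$. For small $y$ the whole plan is nonempty and ends in a state $\preceq z_\alpha$. Lemma 1(b) completes the proof. ∎

*Proof of Theorem 1.* An interior point of $\mathcal P$ lies strictly below a supported vector. It is stabilizable by Lemma 1(a) and Proposition 2.

Now let $\lambda\notin\mathcal P(G)$. Choose a minimal induced subgraph $H$ such that the restriction of $\lambda$ lies outside $\mathcal P(H)$, and work on $H$. Since $\mathcal P(H)$ is closed, there is $\theta\in(0,1)$ with $\theta\lambda\notin\mathcal P(H)$. By minimality and Lemma 1(a), $\theta\lambda$ is drainable on every proper induced subgraph of $H$. Proposition 4 then rules out tame paths on $H$ with rates $\lambda$. Proposition 3 gives universal instability on $H$, and hence on $G$. ∎

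## V. Instability results for the sun network and the switch

In both networks we choose rates $\lambda^*\in\mathcal C$ for which no tame path exists. Theorem 2 then follows from Proposition 3.

**Lemma 2.** *Suppose $V$ is covered by cliques $K_1,\dots,K_m$, each with total arrival rate one, whose intersection graph is connected. If a tame path exists, then there is a sawtooth path on which every load $L_j=\sum_{i\in K_j}Q_i$ is a positive constant, and $A(t)$ meets every $K_j$ for almost all $t$.*

*Proof.* By (F1), each $L_j$ is nondecreasing. A tame path therefore never reaches zero, and is bounded. A subsequential limit of its time shifts has constant loads, not all zero.

Suppose $L_j=0$ on this limit path. The nodes of $K_j$ are then served at constant positive rates. No node of a clique meeting $K_j$ can ever belong to $A(t)$. Such a node must always be empty, since otherwise its queue would grow forever. By connectivity all loads vanish, which is a contradiction.

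Finally, each clique is served at total rate one. At almost every time, an empty node is served at its arrival rate, and a nonempty node outside $A(t)$ is not served. Each $K_j$ contains a nonempty node, so its total service rate would be below one if it missed $A(t)$. ∎

### A. The sun network

Give the inner nodes rate $0.33$ and the outer nodes rate $0.34$. Put $M_0=\{1',2',3'\}$ and $M_i=\{i,i'\}$ for $i=1,2,3$. Using $M_0$ for a fraction $0.01$ of the time, and each other $M_i$ for a fraction $0.33$, shows that $\lambda^*\in\mathcal C$.

Below, $\{i,j,k\}=\{1,2,3\}$. Suppose a tame path exists, and apply Lemma 2 to the three cliques $\{i',j,k\}$. The only independent sets meeting all three are $M_0,\dots,M_3$, and these are maximal. Hence almost every time lies in a *period*, that is, a maximal interval on which $A(t)$ equals one of these four sets. Periods have bounded length. We call the periods of $M_1,M_2,M_3$ *inner*.

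Every period is immediately followed by another. Indeed, at the end of an $M_0$-period the nodes $1,2,3$ are nonempty, and at the end of an $M_i$-period the nodes $j,k,j',k'$ are nonempty. The service rates of these nodes are constant for a short time afterwards, and they determine which of the four sets is used. By (F2), any node dropped at the switch is empty.

If an $M_i$-period is followed by an inner period, then $Q_i=Q_{i'}=0$ at the switch. But $Q_{i'}-Q_i$ increases at rate $0.01$ during *every* inner period. In an unbroken run of inner periods, such a switch can thus occur at most once for each $i$. Hence a run has at most four inner periods, and is followed by an $M_0$-period.

Now consider the successor of an $M_i$-period of length $\ell$.

- An $M_j$-period must empty node $j$, so it lasts at least $0.33\,\ell/0.67$.
- An $M_0$-period must empty two outer nodes, and so at least one of $j',k'$. It lasts at least $0.34\,\ell/0.66$.

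Both bounds exceed $0.49\,\ell$. The length of a run is therefore at most $\sum_{n=1}^4 0.49^{-n}<33$ times that of the following $M_0$-period. On the other hand, the queues are bounded, so inner periods occupy a long-run fraction $0.99$ of the time and $M_0$-periods a fraction $0.01$. This is a contradiction.

Thus $\rho\lambda^*$ is universally unstable for all $\rho$ sufficiently close to one. ∎

### B. The switch

Add 10 to each entry of a $3\times3$ magic square and divide by 45. The result is a doubly stochastic matrix $(r_e)$, indexed by the edges of $K_{3,3}$, with nine distinct entries below $1/2$. Replace each edge $e$ by a path of three links with rates $r_e$, $1-r_e$, $r_e$. This gives 27 links of a $12\times12$ switch, with load one at each port.

Suppose a tame path exists on these links, and apply Lemma 2 to the ports. At a port with two links, one link holds the whole constant load at the moment the other empties. The two links therefore alternate, with fixed service lengths. The two end links of $e$ are served simultaneously. So, after an initial interval, each edge of $K_{3,3}$ is served periodically, in one interval per period. The three edges at any vertex partition the time axis.

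Let $e,f,g$ be the edges at a vertex, and suppose the order $e,f,e$ occurs. An interval of $f$ then has the same length as a gap of $e$. Every gap of $e$ is thus filled by a single interval of either $f$ or $g$. The gaps of the two kinds form complementary arithmetic progressions, so they alternate. This gives $r_f=r_g$, which is excluded. The order at each vertex is therefore cyclic, and all nine edges have the same period.

Each change of perfect matching in $K_{3,3}$ ends at least two service intervals. Hence there are at most four switching instants per period. Four points on a circle bound at most six arcs shorter than half the circle. But we need nine such arcs of distinct lengths, a contradiction.

So all rates near $\lambda^*$ are universally unstable on the 27 links. Scale $\lambda^*$ down slightly, and give the other links of the $n\times n$ switch sufficiently small positive rates. All port loads are then below one, so the vector lies in the interior of $\mathcal C$ by Birkhoff's theorem. ∎

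## VI. Worst-case efficiency

This section proves parts 2 and 3 of Theorem 3. Parts 1 and 4 are proved in Appendices B and C.

### A. A logarithmic fraction is always achievable

**Proposition 5.** *Let $m^*$ be the maximum size of an independent set, and $p=\max\{1,\ln m^*\}$. If $\rho\le1/(4p+1)$, then every positive vector in $\rho\,\mathcal C$ is drainable.*

*Proof.* Write $\lambda=\rho\sigma$ with $\sigma\in\mathcal C$. In a state $(q,\emptyset)$ with $q\ne0$, choose an independent set $S$ maximizing $\sum_{i\in S}q_i^p$, and call the maximum $M^p$. The step $(S,M/(1-\rho))$ empties $S$. Every other queue grows by $\sigma_id$, where $d=\rho M/(1-\rho)\le M/(4p)$.

By convexity, the fact that $\sigma\in\mathcal C$, and Minkowski's inequality with $(m^*)^{1/p}\le e$,
$$
\begin{aligned}
\sum_i\big[(q_i+\sigma_id)^p-q_i^p\big]
&\le\max_{S'\text{ independent}}\ \sum_{i\in S'}\big[(q_i+d)^p-q_i^p\big]\\
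&\le(M+ed)^p-M^p\ \le\ (e^{e/4}-1)M^p\ <\ 0.98\,M^p.
\end{aligned}
$$
Hence $\sum_iq_i^p$ decreases by at least $0.02M^p\ge(0.02/N)\sum_iq_i^p$. Repeating the step finitely often gives the required plan. ∎

Together with Proposition 2, this proves part 2 of Theorem 3.

### B. A covering inequality

The Kneser graph $G_k$ has as nodes the $k$-element subsets of $\{1,\dots,4k\}$, which we call *labels*. Two labels are adjacent when they are disjoint. Serving all labels that contain a uniformly chosen element shows that $\frac14\mathbf 1\in\mathcal C$. The chromatic number of $G_k$ is $2k+2$ [17]. Combining this with Proposition 1 would lose a factor $\log k$, which the next lemma avoids.

Fix $\kappa\in(0,1]$, and write $|\cdot|$ for Lebesgue measure. The *shadow* of an interval $J=[a,b)$ is $[\,b-|J|/\kappa,\ b)$. Its left endpoint equals $a-(1/\kappa-1)|J|$, so enlarging an interval enlarges its shadow.

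**Lemma 3.** *Let $k\ge17$. Consider finitely many labelled intervals, such that intervals with disjoint labels are disjoint. Let $W$ be their union. Let $Z$ be the set of times that lie, for every label, in the shadow of some interval with that label. Then*
$$
|W|\ \ge\ \frac{\kappa k}{8}\,|Z|.
$$

*Proof.* Let $D$ be a uniformly random subset of $\{1,\dots,4k\}$. Let $W_D$ be the union of the intervals whose labels are contained in $D$. The sets $W_D$ and $W_{D^c}$ are disjoint and have the same law, so
$$
\mathbb P\{t\in W_D\}\le\tfrac12\qquad\text{for all }t.\tag{3}
$$
Let $n_D(s)$ be the number of connected components of $W_D$ whose shadow contains $s$. Then
$$
\int\mathbb E[n_D(s)]\,ds=\frac{\mathbb E|W_D|}{\kappa}\le\frac{|W|}{2\kappa}.
$$
It therefore suffices to prove that $\mathbb E[n_D(s)]\ge k/16$ for every $s\in Z$.

Fix $s\in Z$. For each label, select one interval whose shadow contains $s$, and order the labels by the left endpoints of these intervals. Cut the list into consecutive blocks. A block is closed as soon as the probability that $D$ contains one of its labels reaches $3/4$. Let $r$ be the number of blocks, of which only the last may be unclosed.

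Let $E_j$ be the event that $D$ contains no label of block $j$. Then $\mathbb P(E_j)\ge\frac14-2^{-k}\ge\frac15$. Harris's inequality [12] states that decreasing events are positively correlated under a product measure. Together with Hoeffding's inequality, it gives
$$
5^{-r}\le\mathbb P\Big(\bigcap_jE_j\Big)=\mathbb P\{D\text{ has fewer than }k\text{ elements}\}\le e^{-k/2}.
$$
The number of closed blocks is thus at least $k/(2\ln5)-1\ge k/4$.

For a closed block $j$, let $t_j$ and $t_j'$ be its smallest and largest left endpoints. By (3), with probability at least $1/4$ the set $D$ contains a label of the block while $t_j\notin W_D$. In that event, consider the component of $W_D$ containing the interval selected for that label. It starts in $(t_j,t_j']$, and its shadow contains $s$. The intervals $(t_j,t_j']$ are disjoint, so different blocks contribute different components. Hence $\mathbb E[n_D(s)]\ge k/16$. ∎

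*Proof of Theorem 3, part 3.* Suppose a timetable on $G_k$, $k\ge17$, supports $\kappa\mathbf 1$. By (1), the shadows of the windows of each node cover the time axis. Apply Lemma 3 to the windows whose shadows meet $[0,T]$. Then $|Z|\ge T$ and $|W|\le T+O(1)$. Letting $T\to\infty$ gives $\kappa\le8/k$.

By Theorem 1, the efficiency of $G_k$ is at most $32/k$. The graph has $\binom{4k}{k}\le(256/27)^k$ nodes, and $32\ln(256/27)<72$. ∎

## VII. Concluding remarks

When activation can be designed freely, linear holding times mark the limit of maximum stability on general graphs. For $\psi(x)\sim cx^{-\gamma}$, the whole interior of the capacity region is stabilizable if $\gamma<1$. If $\gamma\ge1$, the best guarantee is a fraction of order $1/\log N$. We have not optimized the constants, and the upper bounds in Theorem 3 are informative only for very large $N$. Theorem 2 shows that for $\gamma>1$ a loss occurs in small networks too.

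Several questions remain open. Our stabilizing rules are centralized and may use the arrival rates, and we do not know how much of $\mathcal P$ a local rule can achieve. Theorem 1 does not decide stability on the boundary of $\mathcal P$. It also gives no bound on the number of windows needed to approximate that boundary.

## Appendix A. Instability proofs

### A.I. A growth criterion

**Lemma 4.** *Suppose there are $\epsilon\in(0,\frac12]$, $T$ and $R_0$ such that, under every rule and from every state with $R=\|X(0)\|\ge R_0$,*
$$
\mathbb P\Big\{\min_{t\le TR}\|X(t)\|>\epsilon R,\quad\max_{t\le TR}\|X(t)\|>2R\Big\}\ \ge\ 1-\frac\epsilon8.\tag{4}
$$
*Then $\lambda$ is universally unstable.*

*Proof.* We may assume $R_0\ge2/\epsilon$. Suppose first that $\|X(0)\|\ge2R_0$. Put $\tau_0=0$ and $Y_n=\|X(\tau_n)\|$. Let $\tau_{n+1}$ be the earlier of $\tau_n+TY_n$ and the first time after $\tau_n$ at which $\|X\|$ leaves $(\epsilon Y_n,2Y_n)$. Let $\Omega_n=\{Y_0,\dots,Y_n\ge R_0\}$.

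The norm moves in unit steps, so $Y_{n+1}\ge\epsilon Y_n/2$ on $\Omega_n$. By (4), on $\Omega_n$,
$$
\mathbb E\big[Y_n/Y_{n+1}\mid\mathcal F_{\tau_n}\big]\le\frac12+\frac\epsilon8\cdot\frac2\epsilon=\frac34.
$$
The maximal inequality for the stopped supermartingale $1/Y_n$ gives $\mathbb P(\Omega_\infty)\ge1/2$.

We also have $\mathbb E[Y_j/Y_n;\Omega_n]\le(3/4)^{n-j}$ for $j\le n$. Since $\tau_{n+1}\le T\sum_{j\le n}Y_j$, it follows that $\mathbb E[\tau_{n+1}/Y_n;\Omega_n]\le4T$. By Markov's inequality and the Borel–Cantelli lemma, almost surely on $\Omega_\infty$,
$$
Y_n\ge(5/4)^n\quad\text{and}\quad\tau_{n+1}\le n^2Y_n\qquad\text{for all large }n.
$$
In particular $\tau_n\to\infty$. As $\|X\|>\epsilon Y_n$ on $[\tau_n,\tau_{n+1})$, we obtain $\|X(t)\|\ge t^{1-o(1)}$ on $\Omega_\infty$. The arrival processes give the matching upper bound.

From any stopping time, $\|X\|$ almost surely reaches $2R_0$. Indeed, in each unit of time, with probability bounded away from zero, a fixed node receives at least $2R_0$ packets and completes no transmission. We can therefore restart the construction after each failure. Each attempt succeeds with conditional probability at least $1/2$. ∎

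### A.II. Proof of Proposition 3

The sawtooth paths with rates $\lambda^*$ and $\|Q(0)\|=1$ form a compact set. By assumption, each of them is unbounded and never vanishes. Hence there are $T$ and $\epsilon\in(0,\frac12]$ such that all of them satisfy
$$
\min_{t\le T}\|Q(t)\|>\epsilon,\qquad\max_{t\le T}\|Q(t)\|>2.\tag{5}
$$

Take any sequence of rules, rates $\lambda\to\lambda^*$, and initial states with $R=\|X(0)\|\to\infty$. Let $Q^R(t)=X(Rt)/R$, and let $RI_i^R(t)$ be the time for which node $i$ is active in $[0,Rt]$. The functions $I^R$ satisfy (F1). By the functional law of large numbers, $Q^R(t)-Q^R(0)-\lambda^*t+I^R(t)\to0$ in probability, locally uniformly. So the sequence is tight, and its limits satisfy the balance equation and (F1).

Fix rational $s<u<t$ and $\delta>0$, and consider the open event
$$
\min_{[s,t]}Q_i>\delta,\qquad I_i(u)>I_i(s),\qquad I_i(t)-I_i(u)<t-u.
$$
In the pre-limit, it requires node $i$ to release by time $Rt$ with at least $\delta R$ packets. The expected number of such releases is at most $Rt\sup_{x\ge\delta R}\psi(x)\to0$. The event therefore has probability zero in every limit, which proves (F2).

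Every limit is thus almost surely a sawtooth path, and satisfies the open condition (5). Since the sequence was arbitrary, (4) holds for all large $R$ and all $\lambda$ near $\lambda^*$. Lemma 4 applies. ∎

## Appendix B. Stability proofs

Both rules below operate in cycles that begin and end with no node active. If the network is empty, the rule waits for an arrival. Any initially active nodes are first allowed to release. To *enable* a node means to activate it whenever it is nonempty.

For a suitable norm, we show that a cycle started at norm $R$ has mean duration $O(R)$. We also show that for large $R$ it ends with expected norm at most $\theta R$, where $\theta<1$. By Foster's criterion [6], a finite set of states is then reached in finite expected time. From that set, a bounded number of cycles without arrivals empties the network with positive probability. So the process regenerates in the empty state with finite mean cycle length, and is tight.

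### B.I. Proof of Proposition 2

Let $(S_j,\ell_j)$, $j=1,\dots,n$, be the halving plan. Let $q^j$ be the queue vector after step $j$, with $q^0=\mathbf 1$, and put $S_{n+1}=\emptyset$. Then $q_i^j=0$ for $i\in S_j\setminus S_{j+1}$.

A cycle starting with $\|X\|=R$ has $n$ stages. Stage $j$ enables $S_j$ for a time $R\ell_j$. After that time, each node of $S_j\setminus S_{j+1}$ is disabled as soon as it is empty. The stage ends when all these nodes are disabled.

We claim that $\mathbb E(X_i-Rq_i^j)^+=o(R)$ for all $i$ at the end of stage $j$. This holds for $j=0$. During the timed part of stage $j$, an enabled node is an M/M/1 queue, and any other node only receives arrivals. The reflection map is monotone and Lipschitz. So the induction hypothesis and the law of large numbers give the claimed bound at the end of the timed part.

The rest of the stage has mean duration at most
$$
\sum_{i\in S_j\setminus S_{j+1}}\frac{\mathbb E X_i}{1-\lambda_i}=o(R).
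$$
By Wald's identity it adds $o(R)$ expected arrivals, which proves the claim. The cycle thus has mean duration $O(R)$ and ends with $\mathbb E\|X\|\le R/2+o(R)$. ∎

### B.II. Proof of Theorem 3, part 1

We first bound the mean time until an active node with $x$ packets releases. Given $K$, choose $y$ such that $(z-1)\psi(z)\ge K$ for all $z\ge y$. Consider the process that equals the queue length until the release, and zero afterwards. At a level $z\ge y$ its drift is $\lambda_i-1-(z-1)\psi(z)\le-K$. Once the queue is below $y$, the node releases at the latest when it empties. The mean time to release is therefore at most
$$
\frac xK+\frac{y}{1-\lambda_i}.\tag{6}
$$

Let $\lambda\in\rho\,\mathcal C$ with $\rho<1$. A cycle starting from $x$, with Euclidean norm $R=\|x\|_2$, selects an independent set $S$ maximizing $w=\sum_{i\in S}x_i$. It enables $S$ for a time $\epsilon R$. It then makes no further activations, and ends when all nodes have released.

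Let $Y_i$ and $D_i$ be the Poisson numbers of arrivals and potential completions in the timed part, with $D_i=0$ for $i\notin S$. At the end of that part $X_i\le(x_i-D_i)^++Y_i$, and hence
$$
X_i^2\le x_i^2+2x_i(Y_i-D_i)+Y_i^2+D_i^2.
$$
Since $\lambda\cdot x\le\rho w$ and $w\ge R/\sqrt N$,
$$
\mathbb E\|X\|_2^2\le R^2-\frac{2(1-\rho)\epsilon R^2}{\sqrt N}+2N(\epsilon^2R^2+\epsilon R).
$$
For small $\epsilon$ and large $R$, this gives a contraction of the expected norm by a fixed factor. As $K$ in (6) is arbitrary, the rest of the cycle has mean duration $o(R)$ and adds $o(R)$ expected arrivals. ∎

## Appendix C. Proof of Theorem 3, part 4

Assume $\psi(x)\le c/x$ for all $x$. Nodes may now release with large queues, so (F2) can fail. We restore enough persistence by duplicating nodes.

### C.I. The network

The network has two sides. Each side contains $2^k$ copies of every label. Nodes on different sides always interfere, and nodes on the same side interfere when their labels are disjoint. There are at most $2^{5k}$ nodes, and $\frac18\mathbf 1\in\mathcal C$.

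Put $\theta=33/k$ and $\lambda=4\theta\mathbf 1$. We verify (4) with $\epsilon=k^{-3}$ and $T=k^2$, for all $k$ sufficiently large in terms of $c$. The efficiency is then at most $1056/k$. This proves the result, because $1056\cdot5\ln2<4000$.

Let $R=\|X(0)\|$, and let $v$ be a node with $X_v(0)=R$. Put
$$
m=\lceil4\log_2k\rceil,\qquad h_j=Rk^{-3-j}\quad(0\le j\le m).
$$
A *cell of level $j$* is an interval $[nh_j,(n+1)h_j)$ with $n\ge0$ an integer. It is *occupied* by a side if at each of its instants some node of that side is active. Let $b_j(t)$ be the total length of the occupied level-$j$ cells contained in $[0,t]$, with $b_j(t)=0$ for $t<0$. Then $b_j(t)\le t$ for $t\ge0$, and
$$
b_j(t')\le b_j(t)+(t'-t)+h_j\qquad\text{for }t<t'.\tag{7}
$$

### C.II. Three likely events

All limits below are for $R\to\infty$ with $k$ fixed. They are uniform over rules and initial states.

**(E1)** Every node receives at least $3\theta u$ packets in every subinterval of $[0,k^2R]$ of length $u\ge h_m$. The probability of this event tends to one.

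**(E2)** Divide the initial transmissions of $v$ into $k$ consecutive groups of size $\lfloor R/(2k)\rfloor$. We require that some group has all its coins above $2c/R$, and total duration at least $R/(4k)$. The failure probability is at most $(c/k)^k+o(1)$.

Node $v$ holds at least $R/2$ packets during these transmissions, so it sends such a group without a release. Hence
$$
b_0(t)\ge\frac{R}{8k}\quad\text{once $v$ has completed $R/2$ transmissions by time $t$}.\tag{8}
$$

**(E3)** Put $n_0=\theta h_m$ and $n_1=2\theta k^2R$. Number the transmissions of a node that are uncompleted at time $s$ as $1,2,\dots$. Call the node *$s$-good* if

- its $n$-th coin exceeds $c/\max\{n,n_0\}$ for all $n\le n_1$, and
- its first $n$ remaining durations sum to at least $3n/4$ for all $n\ge n_0$.

By non-anticipation, nodes are $s$-good independently, with probability tending to
$$
e^{-c}(n_0/n_1)^c=(2ek^{m+5})^{-c}=e^{-O(\log^2k)}.
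$$
We require an $s$-good copy of every label on both sides, for every multiple $s$ of $h_m$ in $[0,k^2R]$. The failure probability is at most
$$
(k^{m+5}+1)\,2^{4k}\exp\big(-2^k(2ek^{m+5})^{-c}\big)+o(1).
$$

For large $k$, and then large $R$, all three events hold with probability at least $1-k^{-3}/8$. From now on we work on their intersection.

### C.III. The doubling inequality

Suppose an $s$-good node is inactive on $[s,a)$ and activates at time $a\le k^2R$, where $a-s\ge h_m$. Put $z=\theta(a-s)\ge n_0$. By (E1), the node starts with at least $3z$ packets. During its next $\lfloor3z/2\rfloor$ transmissions it holds at least $3z/2$ packets, so none of their coins causes a release. For large $R$ these transmissions last at least $z$. The node is thus active, with at least $z$ packets, throughout
$$
J=[a,a+z).
$$
Take $\kappa=\theta/(1+\theta)$, which is at least $32/k$ for large $k$. The shadow of $J$ is then $[s,a+z)$.

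**Lemma 5.** *If $t\le k^2R$, $\|X(t)\|\le y$ and $j<m$, then*
$$
b_{j+1}(t+y)\ \ge\ 2\,b_j(t-y/\theta).
$$

*Proof.* Let $[s,s+h_j)\subseteq[0,t-y/\theta]$ be a cell occupied by side 1. For each label, choose an $s$-good copy on side 2. This copy is inactive in the cell. It must activate before time $t$, since otherwise (E1) would give it more than $y$ packets at time $t$.

Its first activation yields an interval $J$ as above. The shadow of $J$ contains the cell, and $|J|\ge\theta h_j=33h_{j+1}$. If $t\in J$, then $|J|\le\|X(t)\|\le y$. So in every case $J\subseteq[0,t+y]$.

Apply Lemma 3 to all the intervals obtained in this way. Their union $W$ is at least four times as long as the cells we started from. Each component of $W$ has length at least $33h_{j+1}$, so the level-$(j+1)$ cells inside $W$ cover at least half of it. These cells are occupied by side 2. Exchange the two sides and add the two inequalities. ∎

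### C.IV. Verification of (4)

*The norm exceeds $2R$.* Suppose instead that $\|X\|\le2R$ on $[0,k^2R]$. By (E1), node $v$ completes more than $R/2$ transmissions by time $kR$. So (8) gives $b_0(kR)\ge R/(8k)$. Lemma 5 with $y=2R$ gives $b_{j+1}(t+kR)\ge2b_j(t)$ whenever $t+kR\le k^2R$. Consequently
$$
(m+1)kR\ \ge\ b_m\big((m+1)kR\big)\ \ge\ \frac{2^mR}{8k}\ \ge\ \frac{k^3R}{8},
$$
which is false for large $k$.

*The norm stays above $R/k^3$.* Suppose instead that $\|X(t)\|\le y=R/k^3$ for some $t\le k^2R$. Put $\beta_j=b_j(t+y)$. By (8), $\beta_0\ge R/(8k)$. Let $d=R/k^2$, so that $d\ge y+y/\theta+h_j$. Lemma 5 and (7) give $\beta_{j+1}\ge2(\beta_j-d)$. Hence
$$
k^2R+y\ \ge\ \beta_m\ \ge\ 2^m(\beta_0-2d)\ \ge\ \frac{k^3R}{16},
$$
which is again false for large $k$.

Thus (4) holds, and Lemma 4 completes the proof. ∎
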